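\documentclass[a4paper,DIV=11,abstract=true]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\run}{\textup{run}}
\newcommand{\term}{\textup{term}}

\begin{document}
\title{Global convergence and mode collapse of gradient descent for one-dimensional first exit control problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

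\begin{abstract}
An optimal change of drift for a stopped diffusion is often computed by expanding the drift in a basis and applying gradient descent to the coefficients. The objective is not convex, and a bound on the cost gives no bound on the drift. We analyse this method for time-homogeneous diffusions stopped on leaving a bounded interval, with relative entropy as the cost of control. For a class of analytic bases, which includes scaled monomials and suitably normalised Gaussians of any fixed width, we prove that gradient descent with a small constant step size attains the optimal cost in the limit, from every $C^1$ initial drift. No projection or a priori bound is needed. With sufficiently many basis functions, the finite-dimensional iteration converges to the unique global minimiser. We then show that completeness of the basis does not suffice. We construct a problem and a complete basis, whose first element spans the optimal control, for which gradient descent permanently loses one of the two exits. For arbitrary complete bases we prove convergence below a threshold on the initial cost that is optimal up to a constant factor.
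\end{abstract}

\section{Introduction}
\label{sec:intro}

Rare events of a stochastic differential equation (SDE) can be simulated by changing the drift and reweighting the resulting paths. The change of drift that gives zero variance solves a stochastic optimal control problem. Hartmann and Sch\"utte \cite{HS} proposed to compute it by gradient descent on the coefficients of Gaussian ansatz functions. They tested the method on a one-dimensional diffusion and listed its convergence as an open problem.

Lie \cite{Lie} took up this problem using Fr\'echet derivatives with respect to the drift. He argued that the objective is strictly convex, and drew three conclusions for an arbitrary basis: the finite-dimensional problem has a unique minimiser, gradient descent finds it, and these minimisers approach the optimal control as the basis grows. However, the second derivative formula in \cite{Lie} lacks a term, and the objective need not be convex; see Example~\ref{exa:nonconvex}. The purpose of this paper is to find out when the conclusions hold nevertheless.

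We work with the controlled SDE
\begin{equation}
\label{eq:sde}
 \mathrm{d}X_t=(g+u)(X_t)\ud t+\mathrm{d}B_t,\qquad X_0=x_0\in D:=(0,1),
\end{equation}
the first exit time $\tau$ from $D$, and the objective
\begin{equation}
\label{eq:objective}
 \Phi(u):=\E^u\left[\int_0^\tau\left(k_\run+\tfrac12u^2\right)(X_t)\ud t+k_\term(X_\tau)\right].
\end{equation}
The drift $g$ and the running cost $k_\run\geq0$ are continuous, and their size is not restricted. After rescaling, this covers every bounded interval and every noise level.

The main difficulty lies at infinity. Suppose that the optimally controlled process is Brownian motion. The total drift $1/x$ conditions this process never to leave through $0$. It is unbounded and suboptimal, but it has finite cost, and no bounded perturbation improves it. Gradient descent might approach such a drift and thereby lose an exit. We refer to this as mode collapse.

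Our first main result, Theorem~\ref{thm:global}, excludes mode collapse for a class of analytic bases. The class contains scaled monomials, translates of $\tanh'$, and derivatives of suitably normalised Gaussians of one fixed width. For these bases, gradient descent with a small constant step size drives the cost to its optimal value from every $C^1$ initial drift. For a given initial drift and step size, all three conclusions of \cite{Lie} hold once there are sufficiently many basis functions.

Our second main result, Theorem~\ref{thm:collapse}, shows that no such theorem follows from the approximation properties of the basis alone. We construct a problem and a basis of rational functions whose span contains the optimal control and all polynomials. Started from $u=0$, gradient descent drives the probability of one exit to zero. The optimal probability of that exit can be any prescribed number in $(0,1)$. The method also fails for every finite truncation of the basis.

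Between these results lies the part of the convexity claim that is true. Let $\pi^\ast$ be the probability of the rarer exit under the optimal control. We show that $\Phi$ is strictly convex on the convex set $\{\Phi<\min\Phi+\pi^\ast/100\}$, so that every complete basis succeeds from there. By Theorem~\ref{thm:collapse}, the factor $1/100$ cannot be replaced by any number greater than $1$.

The closest earlier results for controlled diffusions concern descent methods in function space. Reisinger, Stockinger and Zhang \cite{RSZ} obtain linear convergence on a finite horizon, for example when the horizon is short or the cost is sufficiently convex. Zhou and Lu \cite{ZL} prove global convergence of the $L^2$ gradient flow, assuming that the controls stay bounded in a $C^{2,4}$ norm. Mirror descent for exit time problems is analysed in \cite{SSZ}, and natural gradient flows on path space in \cite{BCRW}. These results hold in any dimension, but they update the control pointwise, which a global basis does not permit. For parametrised policies, Bhandari and Russo \cite{BR} exclude suboptimal stationary points if the policy class is closed under policy improvement. Chen, \v{S}i\v{s}ka and Szpruch \cite{CSS} treat softmax policies in Markov decision processes, using finitely many features for which the regulariser is coercive. For infinitely wide networks, the results of \cite{AL,CHJS} identify fixed points of the training dynamics as optimal, but do not show that one is reached. Our two main results concern exactly this step: we derive convergence without boundedness or coercivity, and we show that it can fail although every fixed point is optimal.

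The convergence proof has two ingredients. The first is an identity for the derivative of $\Phi$ along a deformation of the state space, in the tradition of Pohozaev \cite{Poh}. The second is that the iterates are asymptotically stationary under such deformations, along a subsequence. The idea of using almost critical sequences that nearly satisfy a Pohozaev identity appears in the work of Jeanjean \cite{Jea}, where they are produced by a minimax argument. Here they are produced by gradient descent itself, as a consequence of Hardy's inequality.

Section~\ref{sec:setup} fixes the notation. Section~\ref{sec:derivatives} contains the derivative formulas, and Section~\ref{sec:convexity} treats convexity. The main results are stated in Section~\ref{sec:application}, which ends with extensions and with the cases that we do not cover. The longer proofs are collected in Section~\ref{sec:proofs}.

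\section{Setup}
\label{sec:setup}

Let $V:=C(\overline D)$. We write $\|\cdot\|_s$ for the $L^s(D)$ norm. Integrals without limits are taken over $D$ with respect to Lebesgue measure. The following assumption is in force throughout.

\begin{assumption}
\label{asmp:data}
The data satisfy $g,k_\run\in V$, $k_\run\geq0$, and $k_\term:\{0,1\}\to\R$.
\end{assumption}

For $u\in V$, the SDE \eqref{eq:sde} has a weak solution up to time $\tau$ that is unique in law, and $\tau$ has moments of all orders. We denote the law of the stopped path by $\Prob^u$. Let $p=p_u$ be the scale function, determined by
\[
 p'(x)\propto\exp\left(-2\int_0^x(g+u)\right),\qquad p(0)=0,\quad p(1)=1.
\]
Put $q:=1-p$, $p_0:=p(x_0)$ and $q_0:=q(x_0)$. Then $q_0=\Prob^u(X_\tau=0)$, and $\pi_u:=\min\{p_0,q_0\}$ is the probability of the rarer exit. For $f\in V$ we have $\E^u\int_0^\tau f(X_t)\ud t=\int\rho f$, where
\begin{equation}
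\label{eq:green}
 \rho(y)=\rho_u(y):=\frac{2\,p(y_-)\,q(y_+)}{p'(y)},\qquad y_-:=\min\{y,x_0\},\quad y_+:=\max\{y,x_0\};
\end{equation}
see \cite[Chapter VII, \S3]{RY}. Differentiating \eqref{eq:green} gives
\begin{equation}
\label{eq:flux}
 (g+u)\rho-\tfrac12\rho'=\nu,\qquad \nu:=-q_0\text{ on }(0,x_0),\quad \nu:=p_0\text{ on }(x_0,1).
\end{equation}

Let $\psi\in C^2(\overline D)$ be the positive solution of $\frac12\psi''+g\psi'=k_\run\psi$ with boundary values $\exp(-k_\term)$. Define
\[
 u^\ast:=\psi'/\psi\in C^1(\overline D),\qquad g^\ast:=g+u^\ast,\qquad \pi^\ast:=\pi_{u^\ast},\qquad e:=u-u^\ast.
\]
It\^o's formula for $\log\psi(X_t)$ yields the classical identity
\begin{equation}
\label{eq:gap}
 J(u):=\Phi(u)-\Phi(u^\ast)=\tfrac12\int\rho_u\,e^2 .
\end{equation}
Hence $u^\ast$ is the unique optimal control. By Girsanov's theorem, $J(u)$ is the relative entropy of $\Prob^u$ with respect to $\Prob^{u^\ast}$. It therefore dominates the relative entropy of the exit distributions. Writing $p_0^\ast,q_0^\ast$ for the optimal exit probabilities,
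\begin{equation}
\label{eq:exit_entropy}
 J(u)\geq p_0\log\frac{p_0}{p_0^\ast}+q_0\log\frac{q_0}{q_0^\ast}\geq\left(\sqrt{p_0}-\sqrt{p_0^\ast}\right)^2+\left(\sqrt{q_0}-\sqrt{q_0^\ast}\right)^2.
\end{equation}

By a \emph{basis} we mean a continuous map $b$ from $\overline D$ to a real Hilbert space $(\mathcal A,|\cdot|)$ of coefficients. We set
\[
 u^a(x):=\langle a,b(x)\rangle,\qquad K(x,y):=\langle b(x),b(y)\rangle .
\]
If $\mathcal A$ is $\R^n$ or $\ell^2$, then $u^a=\sum_ka_kb_k$. The choice $\mathcal A=L^2(\R)$ allows for a continuum of ansatz functions. The basis is \emph{finite} if $\dim\mathcal A<\infty$, and \emph{complete} if its span $\{u^a:a\in\mathcal A\}$ is dense in $V$.

\section{Fr\'echet derivatives}
\label{sec:derivatives}

By \eqref{eq:green} and \eqref{eq:gap}, $J$ is infinitely differentiable on $V$. In this section we bound its derivatives in terms of $J(u)$, with no reference to the size of $u$.

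Fix $u,v\in V$ and put $\theta(x):=\int_{x_0}^xv$. For an interval $I$, let $\langle\cdot\rangle_I$ denote the average over $I$ with respect to $p'(x)\ud x$. Replacing $u$ by $u+tv$ multiplies $p'$ by $\exp(-2t\theta)/\langle\exp(-2t\theta)\rangle_D$. In particular, $\log q_0$ changes by at most $4|t|\|v\|_1$. By \eqref{eq:green} and $\theta(y)=\theta(y_-)+\theta(y_+)$, the function $\ell_t:=\log(\rho_{u+tv}/\rho_u)$ satisfies
\begin{equation}
\label{eq:ell}
\begin{aligned}
 \ell_t(y)={}&\log\big\langle\exp(-2t(\theta-\theta(y_-)))\big\rangle_{(0,y_-)}+\log\big\langle\exp(-2t(\theta-\theta(y_+)))\big\rangle_{(y_+,1)}\\
 &-\log\big\langle\exp(-2t\theta)\big\rangle_D .
\end{aligned}
\end{equation}
Dots will denote derivatives with respect to $t$ at $t=0$. From \eqref{eq:gap},
\begin{align}
 DJ(u)(v)&=\int\rho\left(ev+\tfrac12e^2\dot\ell\right),\label{eq:first}\\
 D^2J(u)(v,v)&=\int\rho\left(v^2+2ev\dot\ell+\tfrac12e^2(\dot\ell^2+\ddot\ell)\right).\label{eq:second}
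\end{align}

\begin{lemma}
\label{lem:ell}
Let $\Sigma:=\min\{3\|v\|_1^2,\ \pi_u^{-1}\int\rho v^2\}$. Then $|\ell_1|\leq6\|v\|_1$, $\dot\ell^2\leq12\Sigma$ and $|\ddot\ell|\leq4\Sigma$ on $D$.
\end{lemma}
\begin{proof}
Formula \eqref{eq:ell} is a signed sum of the cumulant generating functions, evaluated at $-2t$, of three random variables bounded by $\|v\|_1$. This gives the first bound. If $m_1,m_2,m_3$ are their second moments, then $\dot\ell^2\leq12\sum m_i$, $|\ddot\ell|\leq4\sum m_i$ and $\sum m_i\leq3\|v\|_1^2$.

Let $I_-$ and $I_+$ be the integrals of $\rho v^2$ over $(0,x_0)$ and $(x_0,1)$. For $x<z\leq x_0$, the Cauchy--Schwarz inequality gives
\[
 (\theta(x)-\theta(z))^2\leq\int_x^z\frac{p'}{p}\cdot\int_x^z\frac{p}{p'}v^2\leq\frac{I_-}{2q_0}\log\frac{p(z)}{p(x)}.
\]
The logarithm has average $1$ over $x\in(0,z)$. Arguing in the same way to the right of $x_0$, we get $m_1\leq I_-/(2q_0)$ and $m_2\leq I_+/(2p_0)$. Taking $z=x_0$ shows that $m_3$ is at most the sum of these two bounds. Hence $\sum m_i\leq(I_-+I_+)/\pi_u$.
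\end{proof}

Let $W\in C^2(\overline D)$ be the excess cost as a function of the starting point, so that
\begin{equation}
\label{eq:W}
 \tfrac12W''+(g^\ast+e)W'+\tfrac12e^2=0,\qquad W(0)=W(1)=0,\qquad W(x_0)=J(u).
\end{equation}
Define $Z:=\rho W'$ and $G_u:=\rho e+Z$. The map $u\mapsto G_u$ is continuous from $V$ to $V$. The function $Z$ vanishes on $\partial D$, and \eqref{eq:flux} and \eqref{eq:W} give
\begin{equation}
\label{eq:Z}
 Z'=-\rho e^2-2\nu W'.
\end{equation}

\begin{lemma}
\label{lem:gradient}
For $u,v\in V$ we have $DJ(u)(v)=\int G_uv$ and $\|Z'\|_1\leq10J(u)$. There is a constant $C$, depending only on $\|g^\ast\|_\infty$, such that for all $w\in V$ with $\|w\|_\infty\leq1$,
\begin{equation}
\label{eq:smoothness}
 \|G_u\|_1\leq C(1+J(u)),\qquad |D^2J(u+w)(v,v)|\leq C(1+J(u))\|v\|_\infty^2 .
\end{equation}
\end{lemma}
\begin{proof}
It\^o's formula for $W(X_t)$ under $\Prob^{u+v}$ gives the usual performance difference identity
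\[
 J(u+v)-J(u)=\int\rho_{u+v}\left((e+W')v+\tfrac12v^2\right),
\]
which proves the formula for $DJ$. By \eqref{eq:W}, $W$ is a nonnegative concave function of $p$. Hence it is unimodal, with $q_0W\leq J$ on $[0,x_0]$ and $p_0W\leq J$ on $[x_0,1]$. It follows that $\int|\nu W'|\leq4J$, and \eqref{eq:Z} gives $\|Z'\|_1\leq10J$.

By \eqref{eq:flux}, $\rho'\leq(2\|g^\ast\|_\infty+1)\rho+\rho e^2+2$. Gr\"onwall's inequality yields $\|\rho\|_\infty\leq C(1+J)$. Since $\|Z\|_\infty\leq10J$ and $\int\rho|e|\leq J+\frac12\|\rho\|_\infty$, the bound on $G_u$ follows. The second bound for $w=0$ follows from \eqref{eq:second} and Lemma~\ref{lem:ell}. For general $w$, use in addition that $J(u+w)\leq\exp(6)(2J(u)+\|\rho_u\|_\infty)$, again by Lemma~\ref{lem:ell}.
\end{proof}

The next result provides a direction of descent at every suboptimal $C^1$ drift. Let $S:=p_{u^\ast}$ and
\[
 \xi^\ast:=\frac{S-S(x_0)}{S'}\in C^1(\overline D).
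\]
Then $(\xi^\ast)'-2g^\ast\xi^\ast=1$ and $\xi^\ast(0)<0=\xi^\ast(x_0)<\xi^\ast(1)$.

\begin{proposition}[Monotonicity formula]
\label{prop:monotonicity}
Let $u,\xi\in C^1(\overline D)$ with $\xi(x_0)=0$, and let $\chi:=\xi'-2g^\ast\xi-1$. Then
\begin{equation}
\label{eq:pohozaev}
 DJ(u)\big((\xi e)'\big)=-q_0\,\xi(0)W'(0)-p_0\,\xi(1)W'(1)-\tfrac12\int\chi Z'.
\end{equation}
If $\xi/\xi^\ast\geq\kappa\geq0$ on $\partial D$, then
\begin{equation}
\label{eq:monotonicity}
 DJ(u)\big((\xi e)'\big)\geq\kappa\big(1-\exp(-J(u))\big)-5\|\chi\|_\infty J(u).
\end{equation}
In particular, $DJ(u)((\xi^\ast e)')\geq1-\exp(-J(u))$.
\end{proposition}
\begin{proof}
Both $\rho$ and $Z$ are continuous and vanish on $\partial D$. Integrating by parts and using \eqref{eq:flux} and \eqref{eq:Z},
\begin{align*}
 \int\rho e(\xi e)'&=\tfrac12\int(\rho\xi'-\rho'\xi)e^2=\int\left(\tfrac12(1+\chi)\rho e^2+\nu\xi e^2-\xi\rho e^3\right),\\
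 \int Z(\xi e)'&=\int\left(\xi\rho e^3+2\nu\xi eW'\right).
\end{align*}
The cubic terms cancel in the sum. By \eqref{eq:W}, $e^2+2eW'=-W''-2g^\ast W'$. The function $\nu\xi$ is continuous because $\xi(x_0)=0$, so
\[
 \int\nu\xi(e^2+2eW')=-\big[\nu\xi W'\big]_0^1+\int(1+\chi)\nu W'.
\]
Thus $DJ(u)((\xi e)')=-[\nu\xi W']_0^1-\frac12\int(1+\chi)Z'$. Since $\int Z'=0$, this is \eqref{eq:pohozaev}.

Next, let $H:=\exp(-W)$. By \eqref{eq:W},
\[
 \tfrac12H''+g^\ast H'=\tfrac12(e+W')^2H\geq0 .
\]
Hence $H$ is a convex function of $S$. It equals $1$ on $\partial D$ and $\exp(-J)$ at $x_0$. Comparing its slope at $y\in\partial D$ with that of the chord from $x_0$ to $y$ gives
\[
 -\xi^\ast(y)W'(y)=(S(y)-S(x_0))\frac{H'(y)}{S'(y)}\geq1-\exp(-J).
\]
Now \eqref{eq:monotonicity} follows from $p_0+q_0=1$ and $\|Z'\|_1\leq10J$.
\end{proof}

\begin{remark}
If $g^\ast=0$, then $\xi^\ast(x)=x-x_0$, and $e\mapsto(\xi^\ast e)'$ generates Brownian scaling of the drift. Rescaling the drift is equivalent to enlarging the interval, which can only increase the relative entropy. This explains the sign in Proposition~\ref{prop:monotonicity}.
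\end{remark}

\section{Convexity}
\label{sec:convexity}

We first show that $\Phi$ need not be convex.

\begin{example}
\label{exa:nonconvex}
Let $g=0$, $x_0=\frac12$, $k_\run=12$ and $k_\term=0$, and let $u$ be a constant $a$. Optional stopping gives $\E^a[\tau]=\tanh(a/2)/(2a)$. Hence
\[
 \Phi(a)=\left(12+\frac{a^2}2\right)\frac{\tanh(a/2)}{2a}=3-\frac{a^2}{8}+O(a^4).
\]
This function is even, tends to infinity with $|a|$, and has a strict local maximum at $0$. It therefore has at least two minimisers.
\end{example}

\begin{remark}
Example~\ref{exa:nonconvex} contradicts \cite[Corollary 5.1]{Lie}. The cause is as follows. Let $M^v_t:=\int_0^tv(X_s)\ud B_s$. Expanding the Girsanov density to second order shows that the second derivative of $u\mapsto\E^u[\phi]$ is $\E^u[\phi\,(M^v_\tau M^w_\tau-\langle M^v,M^w\rangle_\tau)]$. The covariation term is absent from \cite[Lemma 3.7]{Lie}.
\end{remark}

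\begin{theorem}
\label{thm:convexity}
The set $U:=\{u\in V:J(u)<\pi^\ast/100\}$ is convex, and $D^2J(u)(v,v)>0$ for all $u\in U$ and $v\in V\setminus\{0\}$.
\end{theorem}
\begin{proof}
Let $u\in U$. By \eqref{eq:exit_entropy}, $\pi_u\geq0.81\pi^\ast$, so $J(u)<\pi_u/81$. We insert $2ev\dot\ell\geq-\frac12v^2-2e^2\dot\ell^2$ in \eqref{eq:second} and use Lemma~\ref{lem:ell}:
\[
 D^2J(u)(v,v)\geq\tfrac12\int\rho v^2-\int\rho e^2\left(\tfrac32\dot\ell^2+\tfrac12|\ddot\ell|\right)\geq\left(\frac12-\frac{40J(u)}{\pi_u}\right)\int\rho v^2>0 .
\]
Likewise, \eqref{eq:first} gives $DJ(u)(e)\geq J(u)\big(2-\sqrt{24J(u)/\pi_u}\big)\geq0$. Hence $J$ does not increase as one moves from $u$ to $u^\ast$ along a straight line.

Now let $u_1,u_2\in U$. For $t\in[0,1]$, let $M(t)$ be the maximum of $J$ on the segment joining $u^\ast+t(u_1-u^\ast)$ to $u^\ast+t(u_2-u^\ast)$. Then $M$ is continuous and $M(0)=0$. Whenever $M(t)<\pi^\ast/100$, the function $J$ is convex on that segment, and so $M(t)\leq\max\{J(u_1),J(u_2)\}<\pi^\ast/100$. By continuity this bound holds up to $t=1$.
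\end{proof}

\section{Application to gradient descent}
\label{sec:application}

Fix a basis $b$, an initial drift $u_0\in V$ and a step size $h>0$. Gradient descent for $a\mapsto\Phi(u_0+u^a)$ is the iteration
\begin{equation}
\label{eq:gd}
 a_0=0,\qquad a_{j+1}=a_j-h(\gamma_j+z_j),\qquad \gamma_j:=\int G_{u_j}b,\qquad u_j:=u_0+u^{a_j}.
\end{equation}
Here $\gamma_j\in\mathcal A$ is the gradient and $z_j\in\mathcal A$ is an error in its evaluation. We call the iteration \emph{exact} if every $z_j$ vanishes. In that case
\begin{equation}
\label{eq:gd_kernel}
 u_{j+1}=u_j-h\int K(\cdot,y)G_{u_j}(y)\ud y ,
\end{equation}
so each $u_j$ depends continuously on $K\in C(\overline D\times\overline D)$.

\begin{lemma}
\label{lem:descent}
There is $c_0\in(0,1]$, depending only on $\|g^\ast\|_\infty$, with the following property. Suppose that $\sum_j|z_j|^2\leq1$ and
\begin{equation}
\label{eq:step}
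 h\leq\frac{c_0}{(1+J(u_0))\max\{1,\|K\|_\infty\}} .
\end{equation}
Then for all $j\geq0$ and $t\in[0,1]$,
\begin{equation}
\label{eq:descent}
 J\big(u_j+t(u_{j+1}-u_j)\big)\leq J(u_j)-\tfrac{th}2\left(|\gamma_j|^2-|z_j|^2\right).
\end{equation}
In particular, $J(u_j)$ converges and $\sum_j|\gamma_j|^2<\infty$.
\end{lemma}
\begin{proof}
We use induction on $j$. If \eqref{eq:descent} holds for all earlier steps, then $J(u_j)\leq J(u_0)+1$. For small $c_0$, the first bound in \eqref{eq:smoothness} gives $\|u_{j+1}-u_j\|_\infty\leq1$. The second bound shows that the Hessian with respect to $a$ is at most $1/h$ on the segment from $a_j$ to $a_{j+1}$. By Taylor's theorem, the left-hand side of \eqref{eq:descent} is at most $J(u_j)-th\langle\gamma_j,\gamma_j+z_j\rangle+\frac{th}2|\gamma_j+z_j|^2$, which equals the right-hand side. The last assertions follow by summation, since $J\geq0$.
\end{proof}

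\subsection{Convergence of the method}

If the initial cost is low enough, then any complete basis will do.

\begin{corollary}
\label{cor:local}
Let $J(u_0)<\pi^\ast/100$, let $b$ be any basis, and let \eqref{eq:step} hold. Then the exact iteration satisfies
\begin{equation}
\label{eq:rate}
 \Phi(u_j)\leq\inf_{a\in\mathcal A}\left\{\Phi(u_0+u^a)+\frac{|a|^2}{2hj}\right\},\qquad j\geq1 .
\end{equation}
If $b$ is complete, then $\Phi(u_j)\to\Phi(u^\ast)$. If $b$ is finite, then $\Phi$ has a unique minimiser on $\{u_0+u^a:a\in\mathcal A\}$, and $u_j$ converges to it geometrically.
\end{corollary}
\begin{proof}
The iterates stay in $U$, so in \eqref{eq:rate} we need only consider $a$ with $u_0+u^a\in U$. By \eqref{eq:descent} and Theorem~\ref{thm:convexity},
\[
 J(u_{i+1})-J(u_0+u^a)\leq\langle\gamma_i,a_i-a\rangle-\tfrac h2|\gamma_i|^2=\frac{|a_i-a|^2-|a_{i+1}-a|^2}{2h}.
\]
Summing over $i<j$ and using that $J(u_i)$ is nonincreasing gives \eqref{eq:rate}, and hence the claim for complete bases.

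Let $b$ be finite. The gradients are orthogonal to the null space of $a\mapsto u^a$, so we may assume that this map is injective. Suppose that the open convex set $\{a:u_0+u^a\in U\}$ is unbounded. Then $u_0+tv\in U$ for some $v\neq0$ and all $t\geq0$. By convexity, $J(u^\ast+t^{-1}(u_0+tv-u^\ast))\leq1/t$ for $t\geq1$. Letting $t\to\infty$ gives $J(u^\ast+v)=0$, which is impossible. Thus $\{a:J(u_0+u^a)\leq J(u_0)\}$ is compact and convex, and the objective is strongly convex on it. The minimiser is therefore unique, and $|\gamma_j|^2$ dominates a fixed multiple of the excess of $J(u_j)$ over the minimum. Now \eqref{eq:descent} gives geometric convergence.
\end{proof}

For general $u_0$ we shall test the gradient against the direction $(\xi e)'$ of Proposition~\ref{prop:monotonicity}. This direction contains a derivative of the current drift. The next assumption says that the basis can represent it with coefficients that are not much larger than those of the drift.

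\begin{assumption}
\label{asmp:basis}
The basis is complete and its span lies in $C^1(\overline D)$. There exist a dense linear subspace $\mathcal M$ of $C^1(\overline D)$ and a nondecreasing function $\Omega:[0,\infty)\to[1,\infty)$ with
\begin{equation}
\label{eq:divergence}
 \int_0^\infty\frac{\mathrm{d}L}{\Omega(L)}=\infty
\end{equation}
such that the following holds. For every $\xi\in\mathcal M$ there is a constant $C_\xi$ such that, for all $a\in\mathcal A$ and $L\geq0$, some $\tilde a\in\mathcal A$ satisfies
\[
 |\tilde a|\leq C_\xi\Omega(L)|a|,\qquad\|(\xi u^a)'-u^{\tilde a}\|_\infty\leq C_\xi\exp(-L)|a| .
\]
\end{assumption}

Condition \eqref{eq:divergence} is analogous to the Denjoy--Carleman condition for quasi-analyticity. The following examples are verified in Section~\ref{sec:proofs}. We write $\asymp$ for two-sided bounds up to positive constants.

\begin{proposition}
\label{prop:bases}
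Let $R>1$. Each of the following bases satisfies Assumption~\ref{asmp:basis} with $\Omega(L)=1+L$.
\begin{enumerate}
\item[(a)] Monomials: $\mathcal A=\ell^2$ and $b_k(x)=(x/R)^k$ for $k\geq0$.
\item[(b)] Translates: $\mathcal A=L^2(\R)$ and $b_c(x)=\varphi(x-c)$ for $c\in\R$. Here $\varphi\in L^2(\R)$ is real and $|\hat\varphi(\lambda)|\asymp(1+|\lambda|)^s\exp(-r|\lambda|)$ for some $s\in\R$ and $r>0$. Examples are $\varphi=\tanh'$ and $\varphi(x)=1/(1+x^2)$.
\item[(c)] Gaussians of any fixed width $w>0$: $\mathcal A=L^2(\R)$ and $b_c=v_c'$ for $c\in\R$. Here $v_c$ is the positive multiple of $\exp(-(x-c)^2/(2w^2))$ whose maximum on $[-R,R]$ equals $1$.
\end{enumerate}
\end{proposition}

\begin{theorem}
\label{thm:global}
Suppose that Assumption~\ref{asmp:basis} holds. Let $u_0\in C^1(\overline D)$ be arbitrary, and let $h$ satisfy \eqref{eq:step}.
\begin{enumerate}
\item[(i)] If $\sum_j|z_j|^2\leq1$, then $\Phi(u_j)\to\Phi(u^\ast)$. Equivalently, the relative entropy of $\Prob^{u_j}$ with respect to $\Prob^{u^\ast}$ tends to zero.
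\item[(ii)] Let $(b^n)_{n\in\mathbb N}$ be finite bases whose kernels converge uniformly to $K$ and also satisfy \eqref{eq:step}. There is $n_0$, which may depend on $u_0$ and $h$, such that for $n\geq n_0$ the objective has a unique minimiser $\hat u_n$ on $u_0+\operatorname{span}b^n$, and the exact iteration with basis $b^n$ converges geometrically to $\hat u_n$. Moreover, $\Phi(\hat u_n)\to\Phi(u^\ast)$ as $n\to\infty$.
\end{enumerate}
\end{theorem}

In (ii) one may take the first $n$ monomials from (a). One may also take the functions $n^{-1/4}b_c$ from (c) with centres $c=k/\sqrt n$, $|k|\leq n$, whose kernels are Riemann sums for $K$. In the exact case of (i), the iterates enter $U$ after finitely many steps, and from then on they obey the rate \eqref{eq:rate} of a convex problem.

\begin{proof}[Proof of Theorem~\ref{thm:global}]
(i) By Lemma~\ref{lem:descent}, $J(u_j)$ has a limit $J_\infty$, and $(|\gamma_j|)_j\in\ell^2$. Suppose that $J_\infty>0$. Since $\mathcal M$ is a dense subspace, there are $\xi\in\mathcal M$ with $\xi(x_0)=0$ that are arbitrarily close to $\xi^\ast$ in $C^1(\overline D)$. By \eqref{eq:monotonicity}, we can fix such a $\xi$ and a constant $c>0$ so that
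\begin{equation}
\label{eq:lower}
 \int G_{u_j}\,\big(\xi(u_0-u^\ast)\big)'+\int G_{u_j}\,(\xi u^{a_j})'\geq c\qquad\text{for all large }j .
\end{equation}
The norms $\|G_{u_j}\|_1$ are bounded by \eqref{eq:smoothness}, and $\int G_{u_j}u^a=\langle\gamma_j,a\rangle\to0$ for each $a$. By completeness, $\int G_{u_j}v\to0$ for every $v\in V$. Thus the first integral in \eqref{eq:lower} tends to zero. To the second we apply Assumption~\ref{asmp:basis} with $L=\log j$:
\begin{equation}
\label{eq:upper}
 \int G_{u_j}\,(\xi u^{a_j})'\leq C\,\Omega(\log j)\,|\gamma_j|\,|a_j|+C\,\frac{|a_j|}{j}.
\end{equation}

Hardy's inequality \cite[Theorem 326]{HLP} states that $\sum_{j\geq1}(j^{-1}\sum_{i<j}\alpha_i)^2\leq4\sum_{i\geq0}\alpha_i^2$ for all $\alpha_i\geq0$. Since $|a_j|\leq h\sum_{i<j}(|\gamma_i|+|z_i|)$, it shows that $(|a_j|/j)_{j\geq1}\in\ell^2$. In particular, the last term of \eqref{eq:upper} tends to zero. Therefore, for some $c'>0$ and all large $j$,
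\[
 |\gamma_j|\cdot\frac{|a_j|}{j}\geq\frac{c'}{j\,\Omega(\log j)} .
\]
The left-hand side is summable, as a product of two sequences in $\ell^2$. The right-hand side is not, by \eqref{eq:divergence}. Hence $J_\infty=0$.

(ii) Let $u_j^n$ and $u_j$ be the exact iterates for $b^n$ and $b$. By \eqref{eq:gd_kernel}, $u_j^n\to u_j$ in $V$ for each $j$. By (i), $u_{j_0}\in U$ for some $j_0$, and hence $u^n_{j_0}\in U$ for all large $n$. We apply Corollary~\ref{cor:local} with initial drift $u_{j_0}^n$. Finally, $\limsup_nJ(\hat u_n)\leq J(u_j)$ for every $j$, and $J(u_j)\to0$.
\end{proof}

\subsection{Failure of the method for a complete basis}

For a complete basis, a fixed point of the exact iteration satisfies $G_u=0$. Then $e=-W'\in C^1(\overline D)$, and Proposition~\ref{prop:monotonicity} gives $u=u^\ast$. The next result shows that the iteration can fail all the same. Its proof is given in Section~\ref{sec:proofs}.

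\begin{theorem}
\label{thm:collapse}
Let $x_0\in D$ and $\alpha>0$. There exist data satisfying Assumption~\ref{asmp:data}, with $g$ and $k_\run$ rational, such that the optimally controlled process is Brownian motion, $J(0)\leq\log(1/x_0)+\alpha$, and the following holds.

For every $h\leq c_0/(1+J(0))$ there is a complete basis $(b_k)_{k\geq1}$ of rational functions, with $\|K\|_\infty\leq1$ and $u^\ast\in\R b_1$, for which the exact iteration started at $u_0=0$ has these properties.
\begin{enumerate}
\item[(i)] If the first $n$ basis functions are used, where $1\leq n\leq\infty$, then for every $j$,
\[
 \Prob^{u_j}(X_\tau=0)\leq\alpha,\qquad\Phi(u_j)-\Phi(u^\ast)\geq\log(1/x_0)-\alpha .
\]
\item[(ii)] If the whole basis is used, then $g+u_j\to1/x$ locally uniformly on $(0,1]$, and
\[
 \Prob^{u_j}(X_\tau=0)\to0,\qquad\Phi(u_j)-\Phi(u^\ast)\to\log(1/x_0).
\]
\end{enumerate}
\end{theorem}

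In this problem $\Prob^{u^\ast}(X_\tau=0)=1-x_0$. For small $x_0$, the method therefore discards the exit that carries almost all of the optimal probability. As $x_0\to1$ we have $\log(1/x_0)/\pi^\ast\to1$, so the threshold in Corollary~\ref{cor:local} is optimal up to a constant factor.

\subsection{Extensions and limitations}

\paragraph{Monte Carlo gradients.} Let $\Lambda$ be the random cost inside the expectation in \eqref{eq:objective}. By Girsanov's theorem, as in \cite[Lemma 3.6]{Lie}, and the product rule,
\[
 \Lambda\int_0^\tau b(X_t)\ud B_t+\int_0^\tau u(X_t)b(X_t)\ud t
\]
is an unbiased estimator of the gradient under $\Prob^u$. It has finite variance. At step $j$, average enough independent copies to make the conditional mean square error at most $\alpha/(2(j+1)^2)$. Then $\E\sum_j|z_j|^2\leq\alpha$, and Theorem~\ref{thm:global}(i) applies with probability at least $1-\alpha$. We make no claim that the required sample sizes are small.

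\paragraph{Diffusion coefficients and reaction coordinates.} Consider a uniformly elliptic diffusion with bounded coefficients, diffusion coefficient $\sigma$ and generator $\mathcal L$ on a bounded domain $\mathcal O\subset\R^d$. Let $\zeta\in C^2(\overline{\mathcal O})$ map $\mathcal O$ into $D$ and $\partial\mathcal O$ into $\partial D$, and put $\Gamma:=|\sigma^\top\nabla\zeta|^2$. Suppose that $\mathcal L\zeta=\Gamma g(\zeta)$, and that the running and terminal costs are $\Gamma k_\run(\zeta)$ and $k_\term(\zeta)$. The change of drift $u(\zeta)\sigma\sigma^\top\nabla\zeta$ incurs relative entropy at rate $\frac12\Gamma u(\zeta)^2$. The controlled generator maps $F(\zeta)$ to $\Gamma\cdot(\frac12F''+(g+u)F')(\zeta)$. By It\^o's formula, the objective is then exactly \eqref{eq:objective}, and our results apply. This covers continuous positive diffusion coefficients in one dimension, radial problems, and exit probability problems that are biased along the committor function.

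Mode collapse also occurs for complete bases of vector fields in every dimension $d\geq2$. Let $\mathcal O$ be a spherical shell, $\sigma$ the identity, and $\zeta$ radial and harmonic. Start uniformly on the sphere $\{\zeta=x_0\}$, and lift the problem and basis of Theorem~\ref{thm:collapse}, using the drift $g(\zeta)\nabla\zeta$. Complete the basis by fields whose average under the orthogonal group is zero. By symmetry, the gradient in these directions vanishes at every radial drift, so the iterates are unchanged.

\paragraph{Cases not covered.} We do not prove global convergence for general problems with $d\geq2$, or with time-dependent data. Nor do we treat bases of finite smoothness, or Gaussians that lack the normalisation in Proposition~\ref{prop:bases}(c) or whose centres stay in a bounded set. Theorem~\ref{thm:global} gives no explicit bound on $n_0$ or on the number of steps needed to reach $U$.

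\section{Proofs}
\label{sec:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:bases}]
(a) Let $\mathcal M$ be the polynomials. Multiplication by a polynomial is a finite combination of shifts of the coefficients, so $\xi u^a=u^{a'}$ with $|a'|\leq C_\xi|a|$. The derivative of $u^{a'}$ has coefficients $(k+1)a'_{k+1}/R$. Keep those with $k\leq N$. Their $\ell^2$ norm is at most $(N+1)|a'|$, and the remainder is bounded on $\overline D$ by $C(N+1)R^{-N}|a'|$. Take $N$ to be a large multiple of $1+L$. Completeness follows from Weierstrass' theorem.

(b) The span consists of the restrictions to $\overline D$ of the real functions $f=\varphi\ast a$, and
\[
 |a|^2\asymp\int_\R|\hat f(\lambda)|^2(1+|\lambda|)^{-2s}\exp(2r|\lambda|)\ud\lambda .
\]
Every real $f$ for which this integral is finite occurs. In particular the span contains all real Schwartz functions with compactly supported Fourier transform, so the basis is complete. Let $\mathcal M$ be the real trigonometric polynomials with arbitrary frequencies. A fixed shift of $\lambda$ changes the weight by a bounded factor, so multiplication by $\xi\in\mathcal M$ is bounded. Differentiation multiplies the transform by $i\lambda$. Restricting the result to $|\lambda|\leq N$ increases the norm by a factor of at most $CN$, and leaves a uniform error of at most $C_\xi\exp(-rN/2)|a|$. Take $N=2(1+L)/r$.

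(c) Let $E(x):=\exp(-x^2/(2w^2))$ and $\lambda:=c/w^2$. Then $v_c(x)=E(x)\exp(\lambda x)m(\lambda)$, where $m(\lambda)\asymp\exp(-R|\lambda|)$. Hence the span consists of the functions
\[
 u^a=(EF)',\qquad F(x)=\int_\R\exp(\lambda x)\mu(\lambda)\ud\lambda,\qquad|a|^2\asymp\int_\R\mu(\lambda)^2\exp(2R|\lambda|)\ud\lambda<\infty .
\]
Let $\mathcal M$ be the set of such $F$ with $\mu\in C_c^\infty(\R)$. Its closure in $C^1(\overline D)$ contains all real exponentials, so it is dense. It follows that $E\mathcal M$ is dense in $C^1(\overline D)$, and that the basis is complete. The space $\mathcal M$ is closed under differentiation and under multiplication by $x$. Multiplying $F$ by an element of $\mathcal M$ convolves $\mu$ with a test function, which is a bounded operation in the weighted norm. For $\xi\in\mathcal M$,
\[
 (\xi u^a)'=(E\widetilde F)',\qquad\widetilde F:=(\xi F)'-(\xi'+w^{-2}x\xi)F .
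\]
The second term of $\widetilde F$ has weighted norm at most $C_\xi|a|$. In the first term, differentiation multiplies the density by $\lambda$. Restricting this density to $|\lambda|\leq N$ gives a function of weighted norm at most $C_\xi N|a|$, and an error of at most $C_\xi\exp(-(R-1)N/2)|a|$ in $C^1(\overline D)$. Take $N=2(1+L)/(R-1)$.
\end{proof}

The rest of this section proves Theorem~\ref{thm:collapse}. We construct nested finite-dimensional spaces, each containing a set of drifts close to $1/x$ that no descent path can leave. We then show that the critical points in each of these sets lie in the next one.

The construction has three parameters $A\geq2$, $\epsilon>0$ and $\eta_0>0$. Below, $C$ and the constants in $\asymp$ depend only on $x_0$, while $C_A$ may also depend on $A$. The parameter $A$ is fixed first, in terms of $x_0$, in Lemma~\ref{lem:trap}. Next, $\epsilon$ is chosen so that
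\[
 \beta:=(2A+2)\epsilon
\]
is at most $1/100$ and is sufficiently small in terms of $x_0$. Finally, $\eta_0$ is sufficiently small in terms of $x_0$, $A$, $\epsilon$ and $\alpha$. For $i\geq0$, define
\[
 \eta_i:=\eta_0^{10^i},\qquad d_i(x):=\frac{\epsilon}{x+\eta_i}+\frac{1-\epsilon}{x+\eta_{i+2}} .
\]
The data are $g:=d_1$, $k_\term(x):=\int_0^xg$ and
\[
 k_\run:=-\tfrac12(g'+g^2)=\frac{\epsilon(1-\epsilon)}2\left(\frac1{x+\eta_1}-\frac1{x+\eta_3}\right)^2\geq0 .
\]
Then $\psi(x)=\exp(-\int_0^xg)$, $u^\ast=-g$ and $g^\ast=0$. Thus $e=g+u$ is the total drift, and we regard $J$ as a function of $e$. Put $J_c:=\log(1/x_0)$.

For $m\geq1$, let $\mathcal E_m$ be the span of $d_0,\ldots,d_m$ and the polynomials of degree less than $m$. Every $e\in\mathcal E_m$ has a unique representation $e=\sum_{i\leq m}c_id_i+P$. Define
\begin{align*}
 [e]_m&:=\sum_{i\leq m-2}|c_i|+|c_{m-1}+c_m-1|+\|P\|_\infty,\\
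 \mathcal R_m&:=\left\{e\in\mathcal E_m:\ |c_{m-1}|\leq A,\ [e]_m\leq\eta_{m-1}^{1/4}\right\}.
\end{align*}
The set $\mathcal R_m$ is compact, and its elements satisfy $\sum|c_i|\leq2A+2$. All estimates below are uniform in $m$. Let $I:=[\frac14,\frac12]$.

\begin{lemma}
\label{lem:coefficients}
If $e\in\mathcal E_m$ and $\sum|c_i|\leq2A+2$, then $[e]_m\leq\eta_{m-1}^{-1/8}\left(\|e-1/x\|_{L^2(I)}+\eta_{m-1}\right)$.
\end{lemma}
\begin{proof}
Write $\eta:=\eta_{m-1}$. Let $f$ be obtained from $e-1/x$ by moving the poles $-\eta_i$ with $i\geq m-1$ to $0$. Then $|f-(e-1/x)|\leq C_A\eta$ on $I$. For $i\leq m-2$, the residue of $f$ at $-\eta_i$ is $\epsilon c_i+(1-\epsilon)c_{i-2}$, where $c_{-2}=c_{-1}=0$. The sum of all the residues is $\sum c_i-1$.

Let $Q(x):=x\prod_{i\leq m-2}(x+\eta_i)$. Then $Qf$ is a polynomial of degree less than $2m$, and $|Q|\leq1$ on $I$. Expansion in the Legendre polynomials of $I$ shows that any polynomial of such degree is bounded on $[-1,1]$ by $C^m$ times its $L^2(I)$ norm. Hence $|Qf|\leq C^m\|f\|_{L^2(I)}$ on $[-1,1]$. For $k:=m-1-i\geq1$ we have $\eta_i=\eta^{10^{-k}}$, and so
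\[
 |Q'(-\eta_i)|\geq2^{-m}\eta_i^k\prod_{l<i}\eta_l\geq2^{-m}\eta^{1/9},
\]
because $k10^{-k}+\sum_{l>k}10^{-l}\leq1/9$. Similarly, $|Q'(0)|\geq\eta^{1/9}$. Therefore every residue of $f$ is bounded by $C^m\eta^{-1/9}\|f\|_{L^2(I)}$.

Subtracting the polar parts from $f$ gives a bound of the same form for $\|P\|_{L^2(I)}$, and hence for $\|P\|_\infty$. We solve recursively for $c_0,\ldots,c_{m-2}$ and then use the sum of the residues. This gives $[e]_m\leq(C/\epsilon)^m\eta^{-1/9}\|f\|_{L^2(I)}$. For small $\eta_0$ we have $C_A(C/\epsilon)^m\leq\eta_{m-1}^{-1/72}$ for all $m\geq1$, which proves the claim.
\end{proof}

For $e\in\mathcal R_m$ we use the notation
\[
 \eta:=\eta_{m-1},\quad\delta:=\eta_{m+2}=\eta^{1000},\quad s:=c_{m-1},\quad r:=e-\frac1{x+\delta},\quad\omega(x):=\exp\left(-2\int_x^1e\right),
\]
and $\|v\|_\rho^2:=\int\rho v^2$, where $\rho$ is the density \eqref{eq:green} for the total drift $e$. It\^o's formula for $\log(X_t+\delta)$ gives the identity
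\begin{equation}
\label{eq:bessel}
 J(e)=\log\frac{1+\delta}{x_0+\delta}-q_0\log\frac{1+\delta}{\delta}+\tfrac12\|r\|_\rho^2 ,
\end{equation}
which is valid for all $e\in V$.

\begin{lemma}
\label{lem:estimates}
Let $e\in\mathcal R_m$.
\begin{enumerate}
\item[(a)] On $[\eta^{30},1]$ we have $|xe-1|\leq\beta$ and $|xr|\leq\beta$. On $\overline D$ we have $|r|\leq C_A/(x+\delta)$.
\item[(b)] We have $q_0\leq\eta^{28}$ and $q(\eta^{20})\leq\eta^8$. Moreover, $\rho\asymp(1-x)\omega$ on $[\eta^{20},1]$, and $\rho\leq\eta^{19}(x+\delta)$ on $[0,\eta^{20}]$.
\item[(c)] $|J(e)-J_c-\frac12\|r\|_\rho^2|\leq\eta^{18}$.
\item[(d)] $|s|\epsilon\leq C\eta^{-1/2}\|r\|_\rho+12\eta^{1/4}$ and $\|e-1/x\|_{L^2(I)}\leq C(\|r\|_\rho+\delta)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $e=sd_{m-1}+(1-s)d_m+f$ with $|f|\leq2\eta^{1/4}/(x+\delta)$. On $[\eta^{30},1]$, both $xe-1$ and $xr$ therefore differ by at most $3\eta^{1/4}$ from
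\begin{equation}
\label{eq:profile}
 -\frac{s\epsilon\eta}{x+\eta}-\frac{(1-s)\epsilon\eta^{10}}{x+\eta^{10}} .
\end{equation}
This proves (a), and consequently
\begin{equation}
\label{eq:powers}
 (y/x)^{2-2\beta}\leq\omega(y)/\omega(x)\leq(y/x)^{2+2\beta},\qquad\eta^{30}\leq x\leq y\leq1 .
\end{equation}
Since $\|f\|_1\leq1$, we also have on all of $\overline D$
\begin{equation}
\label{eq:omega}
 \omega(x)\asymp(x+\eta)^{2s\epsilon}(x+\eta^{10})^{2(1-s)\epsilon}(x+\eta^{100})^{2s(1-\epsilon)}(x+\delta)^{2(1-s)(1-\epsilon)} .
\end{equation}

Let $N:=\int\omega^{-1}$, so that $p'=1/(N\omega)$. Integrating over $[\eta^{30},2\eta^{30}]$ and using \eqref{eq:powers} with $y=1$ gives $N\geq\eta^{-29}$. For $x\geq\eta^{30}$ it follows that $q(x)\leq\eta^{29}x^{-1-2\beta}$. This proves the two bounds on $q$. By \eqref{eq:green},
\begin{equation}
\label{eq:rho_omega}
 \rho(x)=2\omega(x)\,p(x_-)\int_{x_+}^1\omega^{-1}.
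\end{equation}
Hence $\rho\asymp(1-x)\omega$ on $[\eta^{20},1]$, and $\rho\leq C\omega$ everywhere.

On $[\eta^{100},\eta^{20}]$, \eqref{eq:omega} gives $\omega(x)/x\leq C_A\eta^{20-18s\epsilon-20\epsilon}\leq C_A\eta^{19.5}$. On $[0,\eta^{100}]$, the function $\omega$ agrees up to a factor $C_A$ with a constant multiple of $(x+\delta)^\kappa$, where $\kappa:=2(1-s)(1-\epsilon)$. If $\kappa\geq1$, then $\omega(x)\leq C_A\eta^{19.5}(x+\delta)$ there as well. If $\kappa<1$, then \eqref{eq:rho_omega} gives, for $x\leq\eta^{100}$,
\[
 \rho(x)\leq\frac CN\int_0^x\frac{\omega(x)}{\omega(y)}\ud y\leq C_A\eta^{29}\int_0^x\frac{x+\delta}{y+\delta}\ud y\leq C_A\eta^{29}(x+\delta)\log(1/\delta).
\]
This completes the proof of (b). Statement (c) follows from \eqref{eq:bessel} and the bound on $q_0$.

On $[\eta,2\eta]$ we have $\rho\asymp x^2$ by \eqref{eq:omega}, and $|xr|\geq|s|\epsilon/3-4\eta^{1/4}$ by \eqref{eq:profile}. On $I$ we have $\rho\asymp1$. Integrating $\rho r^2$ over these two intervals proves (d).
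\end{proof}

\begin{lemma}
\label{lem:critical}
There is $C_1\geq1$, depending only on $x_0$, with the following property. If $e=d_m$, or if $e\in\mathcal R_m$ is a critical point of the restriction of $J$ to $\mathcal E_m$, then
\[
 \|r\|_\rho^2\leq C_1\epsilon^2\eta_m\qquad\text{and}\qquad J(e)<J_c+C_1\epsilon^2\eta_m .
\]
\end{lemma}
\begin{proof}
Recall that $\eta_m=\eta^{10}$. By Lemma~\ref{lem:estimates}(c), it suffices to prove the first bound. The function $\bar r:=d_m-1/(x+\delta)$ satisfies $|\bar r|\leq\epsilon\eta_m/((x+\eta_m)(x+\delta))$. We split the integral of $\rho\bar r^2$ at $\eta^{20}$ and $\eta_m$, and use Lemma~\ref{lem:estimates}(b), \eqref{eq:powers} and \eqref{eq:omega}:
\begin{equation}
\label{eq:rbar}
 \|\bar r\|_\rho^2\leq\eta^{18}+C\epsilon^2\,\omega(\eta_m)/\eta_m\leq C\epsilon^2\eta_m\,\eta^{-18|s|\epsilon}.
\end{equation}
If $e=d_m$, then $s=0$ and $r=\bar r$, and we are done.

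Let $e$ be a critical point, and let $v:=e-d_m=r-\bar r\in\mathcal E_m$. Differentiating \eqref{eq:bessel} in the direction $v$ gives
\begin{equation}
\label{eq:critical}
 0=\int\rho rv+\tfrac12\int\rho r^2\dot\ell-\dot q_0\log\frac{1+\delta}{\delta}.
\end{equation}
We have $\|v\|_1\leq C_A\log(1/\delta)$, $|\dot\ell|\leq6\|v\|_1$ and $|\dot q_0|\leq4q_0\|v\|_1$. By Lemma~\ref{lem:estimates}(a) and (b), the last term of \eqref{eq:critical} and the part of the second integral over $[0,\eta^{20}]$ together contribute at most $\eta^{18}$ in absolute value.

Now let $y\geq\eta^{20}$. By \eqref{eq:ell},
\[
 \tfrac12\dot\ell(y)=\theta(y)-\langle\theta\rangle_{(y_+,1)}+\left(\langle\theta\rangle_D-\langle\theta\rangle_{(0,y_-)}\right).
\]
The term in parentheses is bounded in absolute value by $q(y_-)\|v\|_1\leq\beta$. Since $|xv|\leq2\beta$ on $[x_0,1]$, we have $|\theta|\leq C\beta$ there. Therefore
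\[
 |\dot\ell(y)|\leq2T(y)+C\beta,\qquad T(y):=\int_{y_-}^{x_0}|v| .
\]
On $[\eta^{20},x_0]$ we have $(\omega/x)'=(2xe-1)\omega/x^2\geq\omega/(2x^2)$. Integration by parts, with $T(x_0)=0$, gives
\[
 \int_{\eta^{20}}^{x_0}\frac{\omega T^2}{x^2}\leq4\int_{\eta^{20}}^{x_0}\frac{\omega T|v|}{x},\qquad\text{and hence}\qquad\int_{\eta^{20}}^{x_0}\frac{\omega T^2}{x^2}\leq16\int_{\eta^{20}}^{x_0}\omega v^2\leq C\|v\|_\rho^2 .
\]
Using $|r|\leq\beta/x$ and the Cauchy--Schwarz inequality, we obtain
\[
 \int_{\eta^{20}}^1\rho r^2|\dot\ell|\leq C\beta\|r\|_\rho\left(\|r\|_\rho+\|v\|_\rho\right).
\]
Thus \eqref{eq:critical} implies
\[
 \|r\|_\rho^2\leq\|r\|_\rho\|\bar r\|_\rho+C\beta\|r\|_\rho\left(\|r\|_\rho+\|\bar r\|_\rho\right)+\eta^{18}.
\]
We choose $\beta$ so that $C\beta\leq\frac12$. Then \eqref{eq:rbar} gives
\[
 \|r\|_\rho^2\leq9\|\bar r\|_\rho^2+4\eta^{18}\leq C\epsilon^2\eta_m\,\eta^{-18|s|\epsilon}.
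\]
Since $18|s|\epsilon\leq1$, the right-hand side is at most $C\eta^9$. Lemma~\ref{lem:estimates}(d) now yields $|s|\epsilon\leq13\eta^{1/4}$. Hence $\eta^{-18|s|\epsilon}\leq2$, and the claim follows.
\end{proof}

\begin{lemma}
\label{lem:trap}
For a suitable choice of $A$, the sets
\[
 \mathcal T_m:=\left\{e\in\mathcal R_m:J(e)<J_c+C_1\epsilon^2\eta_{m-1}\right\},\qquad m\geq1,
\]
have the following properties.
\begin{enumerate}
\item[(a)] $\mathcal T_m$ is open in $\mathcal E_m$ and contains $d_m$. A continuous path in $\mathcal E_m$ that starts in $\mathcal T_m$, and along which $J$ never exceeds its initial value, stays in $\mathcal T_m$.
\item[(b)] Every critical point in $\mathcal R_m$ of the restriction of $J$ to $\mathcal E_m$ belongs to $\mathcal T_{m+1}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $e\in\mathcal T_m$. By Lemma~\ref{lem:estimates}(c), $\|r\|_\rho^2\leq3C_1\epsilon^2\eta$. By Lemma~\ref{lem:estimates}(d), $|s|\leq C\sqrt{3C_1}+1$. We fix $A:=C\sqrt{3C_1}+2$, which depends only on $x_0$. Lemma~\ref{lem:estimates}(d) and Lemma~\ref{lem:coefficients} also give $[e]_m\leq C\eta^{3/8}<\eta^{1/4}$. Thus $\mathcal T_m$ does not meet the boundary of $\mathcal R_m$ in $\mathcal E_m$. Together with Lemma~\ref{lem:critical}, this proves (a).

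Let $e$ be a critical point as in (b). By Lemma~\ref{lem:critical} and Lemma~\ref{lem:estimates}(d), $\|e-1/x\|_{L^2(I)}\leq C\eta_m^{1/2}$. We regard $e$ as an element of $\mathcal E_{m+1}$ with $c_{m+1}=0$. Lemma~\ref{lem:coefficients} gives $[e]_{m+1}\leq C\eta_m^{3/8}\leq\eta_m^{1/4}$, and in particular $|c_m|\leq2\leq A$. Hence $e\in\mathcal R_{m+1}$. The required bound on $J(e)$ is part of Lemma~\ref{lem:critical}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:collapse}]
The initial total drift is $d_1\in\mathcal T_1$. By Lemma~\ref{lem:critical}, its excess cost is at most $J_c+\alpha$. Let $b_1,b_2,\ldots$ be positive multiples of
\[
 d_1,\ d_0,\ 1,\quad d_2,\ x,\quad d_3,\ x^2,\quad\ldots
\]
with $\|b_k\|_\infty\leq2^{-k}$. Any such basis is complete, satisfies $\|K\|_\infty\leq1$, and has $u^\ast\in\R b_1$. Its first $2m+1$ elements span $\mathcal E_m$. Let $e_j^n$ be the total drift after $j$ steps with the first $n$ basis functions.

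We choose the multiples, and times $0=j_0<j_1<\cdots$, so that for every $m\geq1$,
\begin{align}
 e_j^n\in\mathcal T_m\qquad&\text{for }j\geq j_{m-1}\text{ and }n\in\{2m,2m+1\},\label{eq:induction1}\\
 \|e_j^n-e_j^{2m+1}\|_\infty\leq2^{-m}\qquad&\text{for }j\leq j_m\text{ and }n\in\{2m+2,2m+3\}.\label{eq:induction2}
\end{align}
By \eqref{eq:descent} and Lemma~\ref{lem:trap}(a), an iteration with $n\leq2m+1$ that reaches $\mathcal T_m$ stays there. Thus \eqref{eq:induction1} holds for $m=1$, and also for $n=1$, with any choice of $b_1,b_2,b_3$.

Suppose that $b_1,\ldots,b_{2m+1}$ have been chosen and that \eqref{eq:induction1} holds. The iterates $e_j^{2m+1}$ eventually lie in the compact set $\mathcal R_m$, and their gradients tend to zero by Lemma~\ref{lem:descent}. They therefore accumulate at a critical point of the restriction of $J$ to $\mathcal E_m$. By Lemma~\ref{lem:trap}, this point belongs to $\mathcal T_{m+1}$, which is open in $\mathcal E_{m+1}$. Hence $e^{2m+1}_{j_m}\in\mathcal T_{m+1}$ for some $j_m>j_{m-1}$. The first $j_m$ iterates depend continuously on the kernel. We can therefore take $b_{2m+2}$ and $b_{2m+3}$ so small that \eqref{eq:induction2} holds and $e^n_{j_m}\in\mathcal T_{m+1}$ for $n\in\{2m+2,2m+3\}$. This gives \eqref{eq:induction1} for $m+1$.

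Summing \eqref{eq:induction2}, and using \eqref{eq:gd_kernel} for $n=\infty$, we obtain
\begin{equation}
\label{eq:shadow}
 \|e_j^n-e_j^{2m+1}\|_\infty\leq2^{1-m}\qquad\text{for }j_{m-1}\leq j\leq j_m\text{ and }2m+1\leq n\leq\infty .
\end{equation}
By \eqref{eq:induction1} and \eqref{eq:shadow}, every $e_j^n$ is within distance $1$ of some $\mathcal T_m$. A perturbation of this size changes $\log q_0$ by at most $4$. Lemma~\ref{lem:estimates}(b) thus gives $q_0\leq\exp(4)\eta_0^{28}$ for every iterate. For small $\eta_0$, this and \eqref{eq:exit_entropy} with $p_0^\ast=x_0$ prove (i).

Finally, as $m\to\infty$ we have $q_0\to0$ and $J\to J_c$ uniformly on $\mathcal T_m$, by Lemma~\ref{lem:estimates}(b) and (c). By \eqref{eq:profile}, the elements of $\mathcal T_m$ tend to $1/x$ locally uniformly on $(0,1]$. These limits carry over to $e_j^\infty$ by \eqref{eq:shadow} and \eqref{eq:smoothness}, which proves (ii).
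\end{proof}

\end{document}
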